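# A Short Proof That Popular Items Spread Under RIPOSTE

Claude

*Autonomous unpublished manuscript*

**Abstract.** RIPOSTE is a privacy-conscious reposting algorithm due to Giakkoupis, Guerraoui, Jégou, Kermarrec and Mittal. Their main theorem concerns random directed graphs with uniformly chosen followers and independent, identically distributed out-degrees, which have mean $\mu$ and obey a mild lower bound. It states that if users like an item independently, with a common probability that exceeds a threshold by a constant, then the item spreads from $\sigma$ random sources to a constant fraction of the users with probability $1-e^{-\Omega(\sigma/\mu)}$. We give a short, self-contained proof of this theorem in full, with an explicit exponent. The proof uses no branching process and does not follow the cascade over time. It conditions on one event, as in the classical final-size equations for epidemics, and applies the inequalities of Bernoulli and Jensen. Under the same assumptions, the argument also yields a larger fraction of informed users.

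## 1 Introduction

A user who reposts an item in a social network normally reveals that she approves of it. The RIPOSTE algorithm of Giakkoupis et al. [3] weakens this inference by leaving the decision to a biased coin. If at most $s$ of the user's followers are still uninformed, the item is reposted with probability about $\lambda/s$ when she likes it, and $\delta/s$ when she does not, where $\delta<1<\lambda$.

Although each opinion is obscured, the cascade responds to the aggregate opinion. Suppose that users like the item independently with probability $p$, and let $p^*=(1-\delta)/(\lambda-\delta)$ and $\beta=|p-p^*|(\lambda-\delta)$. For $p<p^*$, the expected audience is at most $1/\beta$ times the number of sources. The main result of [3], Theorem 7 there, covers the other side of the threshold. Its setting is an $n$-node random graph with uniformly chosen followers and i.i.d. out-degrees, which are at least $\lambda+\delta$ and have mean $\mu$. For constants $\epsilon,\epsilon'>0$ and $p\ge p^*+\epsilon$, an item with $\sigma$ random sources reaches at least $(1-\epsilon')\beta n/(\beta+1)$ users, except with probability $e^{-\Omega(\sigma/\mu)}$.

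The proof in [3] first passes to a degree-based variant of the algorithm. It then exposes the graph one follower at a time, and couples the cascade with a Galton–Watson process whose offspring distribution is a mixture of binomials. Finally, it computes two moments of that distribution and substitutes them into a survival bound quoted from the theory of branching processes.

**Our Contribution: A Proof by Conditioning.** We keep the passage to the degree-based variant and replace everything after it. The resulting proof quotes no result on branching processes, martingales or concentration. It bounds the failure probability by $e^{-\epsilon'\beta\sigma/\mu}$, for every $n$ and every degree distribution allowed in [3].

The idea is to set aside a set $J$ of $\lceil\epsilon'\beta n/\mu\rceil$ users, and to condition on the event that nobody outside $J$ would repost into $J$. The cascade then avoids $J$ exactly when the sources do, and this has probability at most $e^{-\sigma|J|/n}$. Now consider the probability that the cascade has a given small size. Requiring the cascade to avoid $J$ lowers this probability, and the conditioning raises it, each by a factor that we can write down. For our choice of $|J|$ the gain outweighs the loss. So a small cascade is no more likely than a source set that avoids $J$.

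A different choice of $|J|$ replaces $\beta/(\beta+1)$ by the larger number $\rho\in(0,1)$ that solves $1-\rho=e^{-(\beta+1)\rho}$, at the cost of a constant factor in the exponent. This addition is not needed for the main theorem. It is proved in the appendix, together with the bound for unpopular items.

**Related Work.** We know of no earlier proof of the theorem other than the one in [3]. However, the degree-based cascade is a *collective Reed–Frost epidemic*, and the conditioning identity we use is known. It underlies the final-size equations for such epidemics; see Ball [1] and Picard and Lefèvre [7]. Our derivation of it is the double-counting argument found in Miller [5] and, for Erdős–Rényi graphs, in Ráth [8].

Ráth's paper is the closest to ours in method. It applies the identity with a set of linear size to find the limiting probability that a vertex lies in a small component, without using branching processes. What we add is a choice of $|J|$, and an estimate involving only the mean degree, that turn the identity into a finite-$n$ bound by a factor-by-factor comparison.

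The constant $\rho$ is familiar from limit theorems for epidemics and random directed graphs, such as those of Martin-Löf [4], Comets et al. [2] and Penrose [6]. Those results are asymptotic. In [6], for example, the out-degree distribution is either fixed or has maximum $o(n)$. The bounds below need no such restriction.

## 2 The Diffusion Algorithm

All definitions in this section come from [3]. The network is a directed graph on a set $V$ of $n$ users, and the out-neighbors of a user are her *followers*. The item is initially known to a set $S\subseteq V$ of *sources*. Every user who learns the item runs the following algorithm once, and users may do so in any order. The parameters satisfy $0\le\delta<1<\lambda$.

**RIPOSTE Algorithm:** A user with $k$ followers takes an integer $s\le k$ that is at least the number of her uninformed followers. If $s=0$, there is nobody to inform. Otherwise she sends the item to all her followers with probability $r_{\rm dis}(s):=\delta/s$ if she dislikes it, and with probability

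$$
r_{\rm like}(s):=\begin{cases}\lambda/s,& s\ge\lambda+\delta,\\[2pt] 1-\dfrac{\delta(s-\delta)}{\lambda s},& s<\lambda+\delta,\end{cases}
$$

if she likes it.

**DB-RIPOSTE Algorithm:** This is the degree-based variant, which always takes $s=k$.

### 2.1 Privacy

The first expression for $r_{\rm like}(s)$ minus the second equals $(\lambda-\delta)(\lambda+\delta-s)/(\lambda s)$. Hence

$$
r_{\rm like}(s)=\min\left\{\frac{\lambda}{s},\;1-\frac{\delta}{\lambda}\left(1-\frac{\delta}{s}\right)\right\}. \tag{1}
$$

For $\delta>0$, this is the largest value for which the user's opinion changes the probability of either outcome by a factor of at most $\lambda/\delta$. That is the $\ln(\lambda/\delta)$-differential privacy guarantee of [3]. Our main proof uses (1) only to see that $r_{\rm like}$ is non-increasing, as is $r_{\rm dis}$.

### 2.2 Dissemination

**Definition 1 (Uniform opinion model).** *An item has popularity $p$ if each user likes it with probability $p$, independently of the other users, the graph and the sources.*

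We write

$$
m:=p\lambda+(1-p)\delta,\qquad p^*:=\frac{1-\delta}{\lambda-\delta},\qquad \beta:=|p-p^*|(\lambda-\delta).
$$

An item is *unpopular* if $p<p^*$, in which case $m=1-\beta$. It is *popular* if $p>p^*$, in which case $m=1+\beta$.

For completeness, we begin with Theorem 5 of [3]. As in [3], it is understood that a user's opinion and coin play no role before she runs the algorithm. The proof is in the appendix.

**Theorem 2 (Spread of unpopular items).** *On any graph, in the uniform opinion model with $p<p^*$, the expected number of users that RIPOSTE informs from a source set $S$ is at most $|S|/\beta$.*

The results for popular items concern the following networks.

**Definition 3 (Random graph $G_\phi$).** *Independently for each user $u$, draw $k_u$ from the distribution $\phi$, and let the followers of $u$ be a uniformly random $k_u$-subset of $V\setminus\{u\}$.*

**Theorem 4 (Spread of popular items).** *Let $\phi$ be a distribution on $\{\lceil\lambda+\delta\rceil,\dots,n-1\}$ with mean $\mu$, let $0<\epsilon'<1$, and let $1\le\sigma\le n$. Run RIPOSTE on $G_\phi$, in the uniform opinion model with $p>p^*$, from an independent, uniformly random set $S$ of $\sigma$ sources. Then with probability at least $1-e^{-\epsilon'\beta\sigma/\mu}$, the number of informed users is at least*

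$$
\ell:=(1-\epsilon')\frac{\beta n}{\beta+1}.
$$

If $p\ge p^*+\epsilon$, then $\epsilon'\beta\ge\epsilon\epsilon'(\lambda-\delta)$, so the failure probability is $e^{-\Omega(\sigma/\mu)}$. Thus Theorem 4 contains the full statement of [3, Theorem 7]. (That statement leaves the constant in the exponent unspecified. For small $\epsilon'$, the constant one can extract from its proof is larger than ours.)

The proof first describes the cascade by a static graph. It then estimates the chance that one user reposts into a fixed set $J$, conditions on nobody outside $J$ doing so, and chooses the size of $J$.

**Proof of Theorem 4.**

*A static graph.* Give each user $u$, in advance, her opinion and an independent uniform number $\xi_u\in[0,1]$. She reposts when $\xi_u<r_u(s)$, where $r_u$ is $r_{\rm like}$ or $r_{\rm dis}$ according to her opinion. Call $u$ *eager* if $\xi_u<r_u(k_u)$, that is, if she would repost under DB-RIPOSTE. Since $k_u\ge\lambda+\delta$, this has probability $m/k_u$ given the graph.

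Let $H$ consist of the edges of $G_\phi$ that leave eager users, and let $R\supseteq S$ be the set reachable from $S$ in $H$. Since $r_u(s)\ge r_u(k_u)$ for $1\le s\le k_u$, an informed eager user either reposts or has no uninformed followers. So RIPOSTE informs all of $R$, whatever the order and the estimates $s$, and it suffices to bound $\Pr(|R|<\ell)$.

The out-neighborhoods in $H$ and the set $S$ are mutually independent. Also, by symmetry among the users, $R$ is a uniformly random $t$-subset of $V$ given $|R|=t$.

*One user.* Fix a set $J$ of $j$ users, where $1\le j<n$. Let $q$ be the probability that a given user outside $J$ has no edge of $H$ into $J$. If she has $k$ followers, then checking the members of $J$ one by one shows that none of them follows her with probability at most

$$
\left(1-\frac kn\right)^{j}=\left(1+\frac{k}{n-k}\right)^{-j}\le\left(1+\frac{jk}{n-k}\right)^{-1}=1-\frac{jk}{n+(j-1)k},
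$$

by Bernoulli's inequality. She is eager with probability $m/k$, so Jensen's inequality gives

$$
1-q\;\ge\;\sum_k\phi(k)\,\frac{mj}{n+(j-1)k}\;\ge\;\frac{mj}{n+(j-1)\mu}. \tag{2}
$$

*Conditioning.* A uniformly random $t$-subset of $V$ avoids $J$ with probability

$$
h_t:=\prod_{i=0}^{t-1}\left(1-\frac{j}{n-i}\right).
$$

We claim that

$$
\text{if } h_t>q^t \text{ for all integers } 1\le t<\ell,\quad\text{then}\quad \Pr(|R|<\ell)\le e^{-\sigma j/n}. \tag{3}
$$

If $q=0$, then $R$ meets $J$ almost surely, so $\Pr(|R|=t)\,h_t=0$ for all $t$, and (3) follows. Otherwise, let $\mathcal E$ be the event that no edge of $H$ enters $J$ from outside. It has probability $q^{n-j}$ and is independent of $S$.

Take a $t$-set $B$ disjoint from $J$. The event $R=B$ depends only on $S$ and on the out-neighborhoods of the users in $B$, and it implies that these users have no edge into $J$. Given this event, $\mathcal E$ only asks the same of the other $n-j-t$ users outside $J$. Therefore

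$$
\Pr(R=B\mid\mathcal E)=\frac{\Pr(R=B)\,q^{n-j-t}}{q^{n-j}}=\frac{\Pr(R=B)}{q^{t}}.
$$

Summing over all such $B$ with $|B|<\ell$ gives the first equality in

$$
\begin{aligned}
\Pr(|R|<\ell)\;&\le\;\sum_{1\le t<\ell}\Pr(|R|=t)\,\frac{h_t}{q^t}
\;=\;\Pr\big(|R|<\ell,\ R\cap J=\emptyset\mid\mathcal E\big)\\
&\le\;\Pr(S\cap J=\emptyset\mid\mathcal E)\;=\;h_\sigma\;\le\;e^{-\sigma j/n}.
\end{aligned}
$$

This proves (3).

*The size of $J$.* Take $j:=\lceil\epsilon'\beta n/\mu\rceil$. Since $\beta+1=m\le\mu<n$, we have $\beta n/\mu\le n-n/\mu<n-1$, and so $1\le j<n$. As $(j-1)\mu<\epsilon'\beta n$, inequality (2) gives

$$
1-q\;\ge\;\frac{mj}{(1+\epsilon'\beta)n}\;=\;\frac{j}{n-\ell}.
$$

Hence for $t<\ell$, each of the $t$ factors of $h_t$ exceeds $q$. By (3), $\Pr(|R|<\ell)\le e^{-\sigma j/n}\le e^{-\epsilon'\beta\sigma/\mu}$. □

The value of $\ell$ was used only in the last paragraph, where we compared each factor of $h_t$ with $q$. Comparing the whole product with $q^t$ allows a larger $\ell$.

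**Theorem 5 (A larger fraction).** *Under the assumptions of Theorem 4, let $\rho$ be the solution in $(0,1)$ of $1-\rho=e^{-(\beta+1)\rho}$. Then $\rho>\beta/(\beta+1)$, and at least $(1-\epsilon')\rho n$ users are informed with probability at least*

$$
1-\exp\left(-\frac{\epsilon'\beta}{4(\beta+1)}\cdot\frac{\sigma}{\mu}\right).
$$

The calculation is in the appendix. For example, with $\lambda=3$ and $p=1$ we have $\beta/(\beta+1)=2/3$, whereas $\rho\approx0.94$.

## 3 Conclusion

The spread of popular items in $G_\phi$ follows from comparing two probabilities: that a random $t$-set avoids $J$, and that $t$ given users would not repost into $J$. The degree distribution enters through one application of Jensen's inequality, which explains why its mean suffices for the bound. The exponent $\sigma/\mu$ arises from the chance that $\sigma$ random sources miss a set of order $n/\mu$ users. The argument relies on the symmetry of $G_\phi$, and it does not address the extension to graphs of high expansion suggested in [3].

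## APPENDIX

## A Omitted Proofs

### A.1 Proof of Theorem 2

We use the one-step estimate of [3], but sum it over users instead of time steps. This removes the need for Wald's theorem.

Let $X_u$ be the number of users who first learn the item from $u$. The total number of informed users is $T=|S|+\sum_u X_u$. Condition on the history up to the moment when $u$ runs the algorithm, including her estimate $s$. If $s=0$, she informs nobody. Otherwise, by (1), she reposts with probability at most $m/s$, and a repost informs at most $s$ new users. Thus $\mathbf E[X_u]\le m\Pr(u\text{ is informed})$.

Summing over $u$ gives $\mathbf E[T]\le|S|+m\,\mathbf E[T]$. Since $T\le n$ and $1-m=\beta$, we conclude that $\mathbf E[T]\le|S|/\beta$. □

### A.2 Proof of Theorem 5

The function

$$
g(x):=-\frac{\ln(1-x)}{x}=1+\frac x2+\frac{x^2}{3}+\cdots
$$

is convex and increases from $1$ to $\infty$ on $[0,1)$. So $\rho$ is the unique solution of $g(\rho)=m$. The series shows that $m=g(\rho)<1/(1-\rho)$, which means $\rho>\beta/(\beta+1)$.

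The proofs of (2) and (3) hold for any $\ell$ and any $1\le j<n$. We apply them with

$$
\ell:=(1-\epsilon')\rho n,\qquad \gamma:=\frac{\epsilon'\beta}{4m},\qquad j:=\lceil\gamma n/\mu\rceil .
$$

As $0<\gamma<\beta$, we have $1\le j<n$ as before.

Fix an integer $1\le t<\ell$ and put $x:=t/((1-\gamma)n)$. Since $\gamma<\epsilon'/2$ and $1-\epsilon'\le(1-\epsilon'/2)^2$, we have $x\le(1-\epsilon'/2)\rho$. By convexity,

$$
g(x)\le1+(1-\epsilon'/2)\beta=m(1-2\gamma).
$$

Using $h_t=\binom{n-j}{t}/\binom nt=\binom{n-t}{j}/\binom nj$ and $j-1<\gamma n$, we obtain

$$
h_t=\prod_{i=0}^{j-1}\left(1-\frac{t}{n-i}\right)\ge(1-x)^j=e^{-jx\,g(x)}\ge e^{-jxm(1-2\gamma)}.
$$

On the other hand, (2) and $(j-1)\mu<\gamma n$ give

$$
q^t\le\exp\left(-\frac{mjt}{(1+\gamma)n}\right)=\exp\left(-jxm\,\frac{1-\gamma}{1+\gamma}\right).
$$

Since $(1-\gamma)/(1+\gamma)>1-2\gamma$, it follows that $h_t>q^t$. By (3), $\Pr(|R|<\ell)\le e^{-\sigma j/n}\le e^{-\gamma\sigma/\mu}$. □
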